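\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Deterministic Maximum Satisfiability in Dynamic Streams,\\ With and Without Duplicate Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vu (COCOON 2022) gave a randomized one-pass algorithm that, for fixed $\eps$, finds a $1-\eps$ approximation to Max-SAT on $n$ variables in $\tO(n)$ space, even when clauses can be deleted. To simplify the discussion, that work assumes that no clause is duplicated. We ask how much space a \emph{deterministic} algorithm needs, and find that the answer depends heavily on this assumption. For one-pass algorithms with unrestricted running time, fixed approximation ratios, and streams of sufficiently large polynomial length, we prove the following.
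\begin{itemize}
\item If duplicates are allowed and counted, a $1-\eps$ approximation takes $n^{(1+o(1))\ln(1/\eps)/\sqrt{2\eps}}$ bits, where $o(1)$ vanishes as $\eps\to0$. This is both an upper and a lower bound, for finding an assignment as well as for estimating the optimum.
\item In the same model, there are thresholds $\rho_0=1/2,\ \rho_1=\sqrt2/2,\ \rho_2,\dots$ tending to $1$ such that estimating the optimum with any ratio in $(\rho_{d-1},\rho_d)$ takes $\Theta(n^d\log n)$ bits.
\item Without duplicates, a $1-\eps$ approximation takes $n^{\Theta(\log(1/\eps))}$ bits for small $\eps$.
\end{itemize}
We also determine, up to a constant factor, the deterministic space needed to estimate Min-SAT on clauses of bounded size when duplicates are allowed.
\end{abstract}

\section{Introduction}

\paragraph{Problems overview.}
A formula $F$ is a multiset of $m$ clauses over Boolean variables $x_1,\dots,x_n$. A clause of size $k\ge1$ is a disjunction of $k$ literals on distinct variables. Let $\val(a)$ be the number of clauses that an assignment $a$ satisfies, counted with multiplicity. Max-SAT asks for the largest value and Min-SAT for the smallest. We call either optimum $\opt$.

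We distinguish two tasks for Max-SAT. A \emph{$\rho$-assignment} is an assignment $b$ with $\val(b)\ge\rho\opt$. A \emph{$\rho$-estimate} is a number in $[\rho\opt,\opt]$. For Min-SAT, an \emph{$\alpha$-estimate} is a number in $[\opt,\alpha\opt]$.

\paragraph{The data stream model.}
Starting from the empty formula, each update of a dynamic stream inserts one copy of a clause or deletes a copy that is present. The algorithm knows a bound $L$ on the number of updates, reads them once, and answers for the final formula. A stream is \emph{duplicate-free} if two copies of a clause are never present together. Running time is unrestricted. In the lower bounds, a deterministic algorithm with $s$ bits is any automaton with at most $2^s$ states. It need not be a linear sketch.

\paragraph{Motivation and past work.}
Vu~\cite{Vu} showed how to find a $(1-\eps)$-assignment in a duplicate-free dynamic stream using $\tO(n/\eps^4)$ bits, and a $(3/4-\eps)$-assignment using $\tO(n/\eps)$ bits. The first algorithm uses randomness twice: it samples the small clauses, and it perturbs its answer so that the large clauses become satisfied. Vu remarks that the treatment of duplicates comes down to the choice of sampler. This suggests two questions. \emph{What does it cost to remove the randomness? Do duplicates then matter?}

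Most work on streaming Max-SAT concerns randomized algorithms with less than linear space. Chou, Golovnev and Velusamy~\cite{CGV} showed that $\sqrt2/2$ is the threshold for estimation in $o(\sqrt n)$ space. Chou et al.~\cite{CGSV} characterized sketching in that regime for all finite constraint families, using pairs of distributions with equal marginals. For lower bounds up to linear space, see Singer, Tulsiani and Velusamy~\cite{STV}. Because sampling works, no lower bound that applies to randomized algorithms can go beyond $\tO(n)$ at a fixed ratio below $1$.

Closer to our setting, Liu et al.~\cite{LNSW} prove a deterministic lower bound for approximating Max-Cut, a problem whose whole input fits in $\tO(n^2)$ bits. Bandekar, Sharma and Velusamy~\cite{BSV} study exact satisfiability under deletions, where degrees of polynomials also appear in the space bounds. We know of no earlier superquadratic lower bound for approximating Max-SAT with a fixed ratio below $1$.

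\paragraph{Main results.}
Our first result determines the cost of determinism, including the leading constant in the exponent. Define
\[
\lambda(\eps)=\frac{\ln(1/\eps)}{\sqrt{2\eps}} .
\]

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ and every sufficiently small fixed $\eps>0$, the following hold for Max-SAT in dynamic streams with duplicates.
\begin{enumerate}
\item A deterministic algorithm finds both a $(1-\eps)$-assignment and a $(1-\eps)$-estimate using $\tO(n^{(1+\gamma)\lambda(\eps)})$ bits.
\item A deterministic algorithm for either task needs $\Omega(n^{(1-\gamma)\lambda(\eps)})$ bits if $L\ge n^c$, where $c=O(\eps^{-1}\log(1/\eps))$.
\end{enumerate}
\end{theorem}

For estimates we can say more. Call $\rho$ \emph{$d$-feasible} if there are a random variable $q\in[0,1]$ and real polynomials $P_1,P_2,\dots$ of degree at most $d$ such that
\begin{equation}\label{eq:feasible}
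\rho\cdot[j\ge1]\ \le\ P_k(j)\ \le\ 1-\E\big[q^j(1-q)^{k-j}\big]
\qquad\text{for all } k\ge1 \text{ and } j\in\{0,\dots,k\}.
\end{equation}
The right side has a simple meaning. Take a clause of size $k$ with $j$ true literals, draw $q$, and flip each variable independently with probability $q$. The right side is the probability that the clause is then satisfied. Let $\rho_d$ be the supremum of the $d$-feasible numbers, so that $\rho_0\le\rho_1\le\cdots$.

\begin{theorem}\label{thm:steps}
Fix $d\ge1$ and $\rho\in(\rho_{d-1},\rho_d)$, and let $L=n^c$ for a sufficiently large constant $c$. In dynamic streams with duplicates, the deterministic space complexity of a $\rho$-estimate for Max-SAT is $\Theta(n^d\log n)$ bits. The thresholds satisfy
\[
\rho_0=\frac12,\qquad \rho_1=\frac{\sqrt2}{2},\qquad 1-\rho_d=(2+o(1))\frac{\ln^2 d}{d^2}\quad\text{as } d\to\infty .
\]
\end{theorem}

This covers every fixed ratio in $(1/2,1)$ other than the thresholds themselves.

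\paragraph{The no-duplicate assumption.}
When duplicates are forbidden, the exponent becomes exponentially smaller.

\begin{theorem}\label{thm:simple}
Fix $k\ge1$. The following hold for Max-SAT in duplicate-free dynamic streams.
\begin{enumerate}
\item For every fixed $\rho<1-2^{-k-1}$, a deterministic algorithm finds a $\rho$-assignment and a $\rho$-estimate using $O(n^k\log n)$ bits.
\item A deterministic algorithm needs $\Omega(n^{k/2})$ bits to find a $\rho$-assignment with $\rho>1-2^{-k}$, or a $\rho$-estimate with $\rho>1-\frac23\cdot2^{-k}$. This holds on streams of length $O(n^k)$ that never insert the same clause twice.
\end{enumerate}
\end{theorem}

For example, a deterministic $0.74$-estimate takes $O(n\log n)$ bits without duplicates and $\Omega(n^2\log n)$ bits with them. The exponents in Theorem~\ref{thm:simple} differ by a factor of two, and we leave that gap open.

\paragraph{Other results.}
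The same method applies to Min-SAT.

\begin{theorem}\label{thm:min}
Fix $k\ge1$ and $\alpha\ge1$, and let $L=n^c$ for a sufficiently large constant $c$. Let $d$ be the least degree of a polynomial $P$ with $P(0)=0$ and $1\le P(j)\le\alpha$ for $j=1,\dots,k$. In dynamic streams with duplicates and clauses of size at most $k$, the deterministic space complexity of an $\alpha$-estimate for Min-SAT is $\Theta(n^d\log n)$ bits.
\end{theorem}

This degree is the one that governs approximate inclusion--exclusion~\cite{LN}. It is $\Theta(1+\sqrt{k/\alpha})$ for $\alpha\ge2$.

\paragraph{Techniques and their sources.}
A perturbation of rate about $\eps$, as in~\cite{Vu}, fails to satisfy a clause of size $k$ with probability roughly $e^{-\eps k}$ at worst. A polynomial of degree $d$ can evaluate the same clause with error about $e^{-d^2/(2k)}$. We combine the two so that their errors multiply. The product is at most $e^{-d\sqrt{2\eps}}$ for every $k$, and this equals $\eps$ when $d=\lambda(\eps)$. The order of magnitude of the polynomial error is well known~\cite{BCWZ}. We obtain the constant from classical orthogonal polynomials.

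The lower bounds with duplicates follow the principle that dynamic streaming algorithms behave like linear sketches~\cite{Gan,LNW,AHLW}; see~\cite{HLY,JLY} for versions with short streams. We need only a weak form of it, which we prove directly. The hard formulas come from distributions that agree in their first $d$ moments, extending the equal marginals of~\cite{CGV,CGSV}. We analyze them by a Fourier argument in the style of Sherstov's pattern matrix method~\cite{She}.

The sketching principle can fail in duplicate-free streams~\cite{KP}. There we instead prove a Sperner-type bound for sets that are antichains in many orientations of the cube at once. The algorithm of Theorem~\ref{thm:simple} extends Vu's observation that a duplicate-free formula has at most $2n$ unit clauses.

\paragraph{Notation and preliminaries.}
Assignments are vectors in $\{\pm1\}^n$, with $+1$ meaning true. We write $j_C(a)$ for the number of literals of $C$ that are true under $a$, and $[\cdot]$ for an indicator. We take $0^0=1$. Hidden constants may depend on all fixed parameters, $n$ is sufficiently large, and $\tO$ hides powers of $\log n$ and $\log L$. We use two published facts.

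\emph{Sections of the cube} (Ball~\cite{Ball}). A section of the unit cube in $\R^D$ by an affine subspace of codimension $r$ has volume at most $2^{r/2}$. (Ball treats central sections, which are the largest by the Brunn--Minkowski inequality.) Hence the orthogonal projection of a uniform point of $[0,M]^D$ onto an $r$-dimensional subspace has density at most $(\sqrt2/M)^r$.

\emph{Discrete Chebyshev polynomials} (Szeg\H{o}~\cite[Section 2.8]{Sze}). For $0\le i<k$, let $t_i(x)$ be $i!$ times the $i$-th forward difference of $\binom xi\binom{x-k}{i}$. Then $t_i$ has degree $i$, and
\begin{equation}\label{eq:szego}
\sum_{x=0}^{k-1}t_i(x)t_l(x)=[i=l]\cdot\frac{k(k^2-1^2)\cdots(k^2-i^2)}{2i+1}.
\end{equation}

\paragraph{Organization.}
Sections~\ref{sec:max} and~\ref{sec:min} give the algorithms, and Section~\ref{sec:lower} gives the lower bounds. Three auxiliary lemmas are proved in the Appendix.

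\section{Streaming Algorithms for Max-SAT}\label{sec:max}

Sums of low-degree polynomials over the clauses can be maintained exactly under deletions.

\begin{lemma}\label{lem:counters}
Fix $d$ and $K$. Suppose that $P_1,\dots,P_K$ have degree at most $d$, and that all $P_k$ with $k>K$ equal the same constant. One can maintain $O(n^d)$ counters, each at most $L$, that determine $\sum_{C\in F}P_{|C|}(j_C(a))$ for every assignment $a$.
\end{lemma}
\begin{proof}
Count the clauses of size above $K$. For each $k\le K$ and each set $S$ of at most $d$ literals, count the clauses of size $k$ that contain $S$. Adding these counters over the $i$-element sets of literals true under $a$ gives $\sum_{C\in F,\,|C|=k}\binom{j_C(a)}{i}$. The polynomials $\binom j0,\dots,\binom jd$ span all polynomials of degree at most $d$.
\end{proof}

\paragraph{Estimating the optimum.}
If only an estimate is required, the perturbation appears in the analysis and is never carried out.

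\begin{lemma}\label{lem:value-upper}
For fixed $d\ge1$ and $0<\rho<\rho_d$, a $\rho$-estimate can be computed deterministically using $O(n^d\log L)$ bits.
\end{lemma}
\begin{proof}
Take $\rho<\rho'<\rho''$ with $\rho''$ being $d$-feasible, witnessed by $q$ and $(P_k)$. For $k\ge d$, the polynomial $y\mapsto P_k(\lfloor k/d\rfloor y)$ lies in $[0,1]$ at $y=0,\dots,d$. By interpolation its derivative is $O(1)$ on $[0,1]$, uniformly in $k$. Hence
\[
1-\E(1-q)^k\ge P_k(0)\ge P_k(1)-O(1/k)\ge\rho''-O(1/k).
\]
For $j\ge1$ the right side of \eqref{eq:feasible} is at least $\rho''$. So for some constant $K$ we may replace every $P_k$ with $k>K$ by the constant $\rho'$, and \eqref{eq:feasible} holds with ratio $\rho'$.

Use Lemma~\ref{lem:counters} to compute $Z=\max_a\sum_{C\in F}P_{|C|}(j_C(a))$. The left inequality in \eqref{eq:feasible} gives $Z\ge\rho'\opt$. By the right inequality, the sum at $a$ is at most the expected value of a random perturbation of $a$, so $Z\le\opt$. Since $\rho'>\rho$ and $\opt\ge m/2$, it suffices to know the finitely many coefficients to constant precision and to round the answer down.
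\end{proof}

\paragraph{Finding an assignment.}
To output an assignment we must identify a good perturbation, although the formula is no longer available. We therefore fix a short list of perturbations in advance. They overwrite variables instead of flipping them, so we can tell which clauses they satisfy before knowing the assignment. A \emph{restriction} is a vector $\sigma\in\{+1,-1,*\}^n$, where $*$ marks a free variable.

\begin{lemma}\label{lem:list}
Fix $q\in(0,1/2]$, $K$ and $\eta>0$. There is a list $\mathcal R$ of $O(\log n)$ restrictions with the following property. On any $K$ variables, a uniform member of $\mathcal R$ is within total variation distance $\eta$ of the product distribution that gives $+1,-1,*$ probabilities $q,q,1-2q$.
\end{lemma}
\begin{proof}
Sample the list from the product distribution. There are $O(n^K)$ events that depend on at most $K$ variables. Apply Hoeffding's inequality to each and take a union bound.
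\end{proof}

Such a list can be found by exhaustive search and stored in $O(n\log n)$ bits. Our meta algorithm takes $q,K,\eta$ with $(1-q)^K\le q$. It also takes, for each $k\le K$, a function $Q_k:\{0,\dots,k\}\to[0,1]$ with $Q_k(0)=1$. For $k>K$ we set $Q_k\equiv1$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: a deterministic meta algorithm.}
\begin{enumerate}
\item For $\sigma\in\mathcal R$, let $F_\sigma$ consist of the clauses of $F$ in which $\sigma$ makes no literal true. Maintain $m$ and, for each $\sigma$, enough information to evaluate
\[
B_\sigma(b)=\sum_{C\in F_\sigma}Q_{|C|}(j_C(b)).
\]
\item \textbf{Post-processing:} Minimize $B_\sigma(b)$ over all $\sigma\in\mathcal R$ and all assignments $b$ that extend $\sigma$. Return $b$ and $Z=m-B_\sigma(b)$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:meta}
Let $e_k=\max_{1\le j\le k}Q_k(j)$ and $\delta=q+\eta+\max_{k\le K}(1-q)^ke_k$. The output of Algorithm~1 satisfies $(1-\delta)\opt\le Z\le\val(b)$.
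\end{lemma}
\begin{proof}
A clause falsified by $b$ lies in $F_\sigma$ and contributes $1$ to $B_\sigma(b)$. All contributions are nonnegative, so $Z\le\val(b)$.

Let $a$ be optimal, let $\sigma$ be uniform in $\mathcal R$, and let $a^\sigma$ be $a$ overwritten by the fixed values of $\sigma$. A clause falsified by $a$ contributes at most $1$ to $B_\sigma(a^\sigma)$. Now consider a clause $C$ of size $k$ that $a$ satisfies.

Suppose $k\le K$. Under the product distribution, $a^\sigma$ falsifies $C$ with probability at most $q$, and $C\in F_\sigma$ with probability $(1-q)^k$. So under $\mathcal R$ the expected contribution of $C$ is at most $q+(1-q)^ke_k+\eta\le\delta$. If $k>K$, then looking at $K$ of the literals gives $\Pr(C\in F_\sigma)\le(1-q)^K+\eta\le\delta$.

Thus $\E B_\sigma(a^\sigma)\le m-\opt+\delta\opt$, and the minimum is no larger.
\end{proof}

It remains to choose the functions $Q_k$. The second part of the next lemma is the dual statement, which we use in Section~\ref{sec:lower}. The proof is in the Appendix.

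\begin{lemma}\label{lem:poly}
Let $k\ge1$ and $d\ge0$ be integers.
\begin{enumerate}
\item There is a polynomial $Q$ of degree at most $d$ with $Q(0)=1$ and
\[
0\le Q(j)\le\min\Big\{1,\ 2\exp\Big(-\frac{(d+1)^2}{2k+1}\Big)\Big\}\qquad (j=1,\dots,k).
\]
\item Suppose $d'=d+\lfloor\sqrt k\rfloor<k$. There is $\psi:\{0,\dots,k\}\to\R$ with $\psi(0)=1$ such that $\sum_j\psi(j)P(j)=0$ whenever $\deg P\le d$, and
\[
\sum_{j=1}^k|\psi(j)|\le\sqrt2\,\exp\Big(\frac{(d'+1)^2}{2(k-d')}\Big).
\]
\end{enumerate}
\end{lemma}

\paragraph{Putting it all together.}
We implement Algorithm~1 in two ways, depending on whether duplicates are allowed.

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
Set $d=\lfloor(1+\gamma)\lambda(\eps)\rfloor$, $q=\eps/(1+\gamma)$ and $\eta=\eps^2$. Choose $K$ with $(1-q)^K\le q$, and take $Q_1,\dots,Q_K$ from Lemma~\ref{lem:poly}. Applying Lemma~\ref{lem:counters} to each $F_\sigma$ implements Algorithm~1 in $O(n^d\log n\log L)$ bits. By the AM--GM inequality,
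\[
(1-q)^ke_k\le2e^{q/2}\exp\Big(-\frac{q(2k+1)}{2}-\frac{(d+1)^2}{2k+1}\Big)
\le3e^{-(d+1)\sqrt{2q}}\le3\eps^{\sqrt{1+\gamma}} .
\]
So $\delta\le\eps/(1+\gamma)+o(\eps)\le\eps$ for small $\eps$, and Lemma~\ref{lem:meta} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple} (1)]
Choose $\eta\in(0,1/2)$ with $\rho\le1-2^{-k-1}-2\eta$, and let $t=\lceil(2n)^k/\eta\rceil$. We run two procedures in parallel and choose between them according to the final value of $m$.

\emph{The case $m>t$.} There are no duplicates, so at most $(2n)^k\le\eta m$ clauses have size at most $k$. Lemma~\ref{lem:list} with $q=1/2$ and $K=k+1$ gives a list of complete assignments. Maintain the value of each, and return the best assignment and its value. The average value is at least $(1-2^{-k-1}-\eta)(1-\eta)m\ge\rho m$.

\emph{The case $m\le t$.} Run Algorithm~1 with $q=\eta$, a suitable constant $K$, and $Q_l(j)=[j=0]$ for all $l\le K$. Lemma~\ref{lem:meta} gives ratio $1-2\eta\ge\rho$. Clauses of size above $K$ need only one counter per restriction. We recover all other clauses by the standard power-sum method~\cite{EG}. Label the possible clauses of size at most $K$ by distinct nonzero elements of a prime field whose order is $n^{O(1)}$ and exceeds $t$. Maintain the first $t$ power sums of the labels present. At most $t$ labels remain at the end, so Newton's identities determine them.

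The power sums take $O(t\log n)$ bits. There are $O(\log n)$ other counters, each at most $3^n$. The total is $O(n^k\log n)$ bits.
\end{proof}

\section{Streaming Algorithms for Min-SAT}\label{sec:min}

For Min-SAT on clauses of bounded size, the counters suffice without any perturbation.

\begin{proof}[Proof of Theorem~\ref{thm:min} (upper bound)]
We may take $P$ to have rational coefficients, since minimizing $\alpha$ at a given degree is a rational linear program. Every assignment $a$ satisfies
\[
\val(a)\le\sum_{C\in F}P(j_C(a))\le\alpha\val(a).
\]
The minimum of the middle expression is therefore an $\alpha$-estimate. Lemma~\ref{lem:counters} lets us compute it from $O(n^d\log n)$ bits.
\end{proof}

\section{Space Lower Bounds}\label{sec:lower}

Each lower bound exhibits two streams that lead to the same state but have no correct answer in common.

\paragraph{Two streams with a prescribed difference.}
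Let $U$ be a set of $D$ \emph{items}, each standing for a clause. Different items may stand for the same clause. To insert a vector $z\in\mathbb Z_{\ge0}^U$ means to insert $z(u)$ copies of each item $u$, in a fixed order.

\begin{lemma}\label{lem:collision}
Let $\xi$ be a finitely supported random vector in $\R^U$ with $\|\xi\|_2\le1$ and $\E\,\xi\xi^{\top}\preceq\kappa I$. Let $M\ge18$ be an integer, $\tau>0$, and $T=\lceil DM^2/\tau^2\rceil$. Consider a deterministic algorithm with $s$ bits, where
\[
\kappa(s+1)\le\tau^2\log_2(M/9).
\]
There are two insertion-only streams of length at most $DMT$ that lead to the same state, and whose item counts $v,v'$ satisfy $\|v-v'-T\xi\|_2\le2\tau T$ for some value of $\xi$.
\end{lemma}
\begin{proof}
We build $T$ rounds, beginning at the initial state. In round $t$, each vector of $\{0,\dots,M-1\}^U$ would take the current state to some next state. Move to the most frequent next state, and let $A_t$ be the set of vectors that lead there. Then $A_t$ has density at least $2^{-s}$, and all sequences in $A_1\times\dots\times A_T$ lead to the same state.

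Let $z$ be uniform in $A_t$, with covariance matrix $\Sigma_t$. Let $\Pi_t$ be the orthogonal projection onto the eigenspaces of $\Sigma_t$ with eigenvalue at most $1$, and let $r$ be its rank. We claim that
\begin{equation}\label{eq:rank}
r\le\frac{s+1}{\log_2(M/9)} .
\end{equation}
Assume $r\ge1$, and add to $z$ an independent uniform point of $[0,1)^U$. The result $y$ is uniform on a subset of $[0,M]^U$ of density at least $2^{-s}$, and it has covariance $\Sigma_t+I/12$. By Markov's inequality, $\Pi_ty$ lies within distance $\sqrt{13r/6}$ of its mean with probability at least $1/2$. An $r$-dimensional ball of this radius has volume at most $(13\pi e/3)^{r/2}$. Ball's theorem now gives
\[
2^{-s-1}\le(13\pi e/3)^{r/2}(\sqrt2/M)^r\le(9/M)^r,
\]
which proves \eqref{eq:rank}.

It follows that $\E\|\Pi_t\xi\|_2^2\le\kappa r\le\tau^2$ for every $t$. We can thus fix a value of $\xi$ with $\sum_t\|\Pi_t\xi\|_2\le\tau T$. For every $\theta\in\R^U$,
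\[
\langle\theta,(I-\Pi_t)\xi\rangle\le\|(I-\Pi_t)\theta\|_2\le\sqrt{\theta^\top\Sigma_t\theta}\le\max_{z,z'\in A_t}\langle\theta,z-z'\rangle .
\]
So $(I-\Pi_t)\xi$ lies in the convex hull of $A_t-A_t$.

We finish with Maurey's sampling argument. Independently for each $t$, choose a random pair $z_t,z_t'\in A_t$ with $\E(z_t-z_t')=(I-\Pi_t)\xi$. Put $v=\sum_tz_t$ and $v'=\sum_tz_t'$. Then
\[
\E\Big\|v-v'-\sum_t(I-\Pi_t)\xi\Big\|_2^2\le TDM^2\le\tau^2T^2 .
\]
Fix an outcome that meets this bound and apply the triangle inequality.
\end{proof}

\paragraph{Formulas with matching moments.}
Put $N=n-1$, and reserve the last variable, which we call $w$. A \emph{profile} of size $k$ is a function $\mu:\{0,\dots,k\}\to\R_{\ge0}$. Two profiles of the same size are \emph{$d$-matched} if $\sum_j\mu(j)P(j)=\sum_j\mu'(j)P(j)$ whenever $\deg P\le d$.

For $a\in\{\pm1\}^N$, we define a weighted formula $\Phi_a(\mu)$ on $x_1,\dots,x_N$. For each $j$, it spreads weight $\mu(j)$ evenly over the clauses $C$ of size $k$ with $j_C(a)=j$. Suppose $b$ differs from $a$ on a fraction $q$ of these variables. Comparing sampling with and without replacement shows that the weight falsified by $b$ is
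\begin{equation}\label{eq:loss}
\sum_j\mu(j)\,q^j(1-q)^{k-j}\pm O(1/n).
\end{equation}
A \emph{tag} is $w$, $\overline w$, or empty. We write $\Phi\vee\ell$ for the result of adding the tag $\ell$ to every clause of $\Phi$. We regard formulas as vectors of clause weights.

\begin{lemma}\label{lem:confuse}
Fix $d\ge0$, $\eta>0$, and finitely many $d$-matched pairs $(\mu_i,\mu_i')$ with sizes $k_i\le K$ and tags $\ell_i$. There is a constant $c_0>0$ such that the following holds for every deterministic algorithm with at most $c_0n^{d+1}\log n$ bits. There are $a\in\{\pm1\}^N$, $\Lambda>0$, and two dynamic streams of length $O(n^{2K+3})$ that lead to the same state, and whose final formulas satisfy
\[
\Big\|\frac F\Lambda-\sum_i\Phi_a(\mu_i)\vee\ell_i\Big\|_1\le\eta,
\qquad
\Big\|\frac{F'}\Lambda-\sum_i\Phi_a(\mu_i')\vee\ell_i\Big\|_1\le\eta .
\]
\end{lemma}
\begin{proof}
An item consists of an index $i$, an ordered $K$-tuple of distinct variables among $x_1,\dots,x_N$, and signs for the first $k_i$ of them. It stands for the clause formed by these $k_i$ literals and $\ell_i$. There are $N_K=N(N-1)\cdots(N-K+1)$ tuples, so there are $D=\Theta(N_K)=\Theta(n^K)$ items.

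If $a$ makes exactly $j$ of the $k_i$ literals of an item $u$ true, set
\[
Y_a(u)=\mu_i(j)\Big/\binom{k_i}{j},\qquad Y'_a(u)=\mu'_i(j)\Big/\binom{k_i}{j},\qquad \Delta_a(u)=Y_a(u)-Y_a'(u).
\]
When items are replaced by their clauses, $Y_a/N_K$ and $Y_a'/N_K$ become the two target formulas. This replacement does not increase $\ell_1$ distances. Let $B\ge1$ be a constant that bounds every $|\Delta_a(u)|$.

\emph{The second moment.} Let $a$ be uniform, let $\chi_S(a)=\prod_{l\in S}a_l$, and define the matrix $G(u,S)=\E[\Delta_a(u)\chi_S(a)]$. Conditioning on $j$ gives
\[
G(u,S)=2^{-k_i}\sum_j\big(\mu_i(j)-\mu_i'(j)\big)\,\E[\chi_S(a)\mid j].
\]
By symmetrization~\cite{MP}, $\E[\chi_S(a)\mid j]$ is a polynomial in $j$ of degree at most $|S|$. So $G(u,S)=0$ if $|S|\le d$. Also $G(u,S)=0$ unless $S$ is contained in the tuple of $u$.

Thus $G$ has at most $2^K$ nonzero entries in each row and $O(n^{K-d-1})$ in each column, all bounded by $B$. The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Hence $\E\,\Delta_a\Delta_a^\top=GG^\top$ has norm $O(n^{K-d-1})$. The vector $\xi=\Delta_a/(B\sqrt D)$ therefore meets the hypotheses of Lemma~\ref{lem:collision} with $\kappa=O(n^{-d-1})$.

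\emph{The two streams.} Take $M=9n$ and a small constant $\tau$. If $c_0$ is small enough in terms of $\tau$, Lemma~\ref{lem:collision} applies and gives $v,v'$ and $a$. Put $\Lambda_0=T/(B\sqrt D)$ and $\zeta=v-v'-\Lambda_0\Delta_a$. Then $\|\zeta\|_1\le2\tau T\sqrt D=2\tau B\Lambda_0D$. Define, coordinate by coordinate,
\[
f'=\max\{\lfloor\Lambda_0Y_a'\rfloor,\ v'-v\},\qquad
f=f'+v-v'=\max\{\lfloor\Lambda_0Y_a'\rfloor+v-v',\ 0\}.
\]
Both vectors are nonnegative, and $f-v=f'-v'$. Append to both streams the same updates, which change each item count monotonically by this amount. No count becomes negative, and the final states agree. The final counts are $f$ and $f'$.

Since $v-v'=\Lambda_0Y_a-\Lambda_0Y_a'+\zeta$ and $Y_a\ge0$, both $|f-\Lambda_0Y_a|$ and $|f'-\Lambda_0Y_a'|$ are at most $1+|\zeta|$ in each coordinate. With $\Lambda=\Lambda_0N_K$, both errors in the statement are at most
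\[
\frac{D+\|\zeta\|_1}{\Lambda}=O(1/\Lambda_0+\tau).
\]
This is below $\eta$ for small $\tau$ and large $n$. Both streams have length $O(DMT)=O(n^{2K+3})$.
\end{proof}

\paragraph{Lower bounds for Max-SAT with duplicates.}
Matched profiles arise by duality. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:separate}
In a space $\R^I$ with $I$ finite, let $V$ be a subspace, $g$ a vector, and $\mathcal H$ a nonempty compact convex set. Suppose that no $P\in V$ and $h\in\mathcal H$ satisfy $g\le P\le h$. Then there are $\mu,\mu'\ge0$ with $\mu-\mu'\perp V$ and $\max_{h\in\mathcal H}\langle\mu',h\rangle<\langle\mu,g\rangle$.
\end{lemma}

\begin{lemma}\label{lem:value-lower}
Fix $d\ge0$ and $\rho\in(\rho_d,1]$. If $L\ge n^c$ for a sufficiently large constant $c$, a deterministic $\rho$-estimate needs $\Omega(n^{d+1}\log n)$ bits.
\end{lemma}
\begin{proof}
For each $k$, consider the distributions of $q$ for which some $P_k$ satisfies \eqref{eq:feasible}. They form a weakly closed set, because the condition says that the first $k$ moments lie in a certain polyhedron. These sets have empty intersection, and the space of distributions on $[0,1]$ is compact. So for some $K$, the constraints with $k\le K$ are already infeasible.

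Apply Lemma~\ref{lem:separate} with coordinates $(k,j)$, where $1\le k\le K$ and $0\le j\le k$. Let $V$ consist of the vectors that, for each $k$, are given by a polynomial in $j$ of degree at most $d$. Let $g$ be the left side of \eqref{eq:feasible}, and let $\mathcal H$ be the set of all possible right sides. We obtain $d$-matched pairs $(\mu_k,\mu_k')$ with
\[
\max_{q\in[0,1]}\sum_{k,j}\mu_k'(j)\big(1-q^j(1-q)^{k-j}\big)<\rho\sum_{k}\sum_{j\ge1}\mu_k(j).
\]
Apply Lemma~\ref{lem:confuse} to these pairs, with empty tags. By \eqref{eq:loss}, $\opt(F')/\Lambda$ is at most the left side plus $\eta+O(1/n)$. The assignment $a$ shows that $\opt(F)/\Lambda\ge\sum_k\sum_{j\ge1}\mu_k(j)-\eta$. For small $\eta$ we get $\opt(F')<\rho\opt(F)$, so no number is a $\rho$-estimate for both formulas.
\end{proof}

For assignments, we use the variable $w$ to make the algorithm choose between two subformulas that it cannot tell apart.

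\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
In this proof $o(\cdot)$ refers to $\eps\to0$. Set
\[
d=\lfloor(1-\gamma)\lambda(\eps)\rfloor,\qquad
k=\Big\lceil\frac{\ln(1/\eps)}{2\eps}\Big\rceil,\qquad
\eps'=(1+\gamma)\eps,\qquad
\omega=\frac{\eps'}{(1-\eps')^{k}}=\eps^{(1-\gamma)/2+o(1)} .
\]
We have $\sqrt k=o(d)$ and $d=o(k)$. So Lemma~\ref{lem:poly} gives a function $\psi$ with $\sum_{j\ge1}|\psi(j)|\le\eps^{-(1-\gamma)^2/2-o(1)}$.

The profiles $\mu^+=\omega\max\{\psi,0\}$ and $\mu^-=\omega\max\{-\psi,0\}$ are $d$-matched, with $\mu^+(0)=\omega$ and $\mu^-(0)=0$. They have the same total weight $W$, and
\[
W\le\omega\sum_{j\ge1}|\psi(j)|\le\eps^{\gamma(1-\gamma)/2-o(1)}<\gamma/2
\]
for small $\eps$. In particular, $\eps'>\eps(1+2W)$.

Let $\nu$ be the profile of size $1$ with $\nu(0)=0$ and $\nu(1)=1$. The assignment $a$ satisfies all of $\Phi_a(\nu)+\Phi_a(\mu^-)$. In contrast, by \eqref{eq:loss}, an assignment at relative distance $q$ from $a$ falsifies weight at least
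\begin{equation}\label{eq:bad}
q+\omega(1-q)^k-O(1/n)\ge\eps'-O(1/n)
\end{equation}
in $\Phi_a(\nu)+\Phi_a(\mu^+)$. Here the first term suffices if $q\ge\eps'$, and the second suffices otherwise.

\emph{Estimates.} Apply Lemma~\ref{lem:confuse} to $(\nu,\nu)$ and $(\mu^-,\mu^+)$, with empty tags. The two target formulas have optima $1+W$ and at most $1+W-\eps'+O(1/n)$. For small $\eta$, this gives $\opt(F')<(1-\eps)\opt(F)$.

\emph{Assignments.} Apply Lemma~\ref{lem:confuse} to three pairs: $(\nu,\nu)$ with the empty tag, $(\mu^-,\mu^+)$ with tag $w$, and $(\mu^+,\mu^-)$ with tag $\overline w$. The target formulas are
\[
\Phi_a(\nu)+\big(\Phi_a(\mu^-)\vee w\big)+\big(\Phi_a(\mu^+)\vee\overline w\big)
\quad\text{and}\quad
\Phi_a(\nu)+\big(\Phi_a(\mu^+)\vee w\big)+\big(\Phi_a(\mu^-)\vee\overline w\big).
\]
Both have weight $1+2W$. Both are satisfiable: use $a$, with $w$ false in the first and true in the second.

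The algorithm returns the same assignment on both streams. If it sets $w$ true, then \eqref{eq:bad} bounds the weight that it falsifies in the first formula. Otherwise \eqref{eq:bad} applies to the second. Since $\eps'>\eps(1+2W)$, for small $\eta$ the output fails to be a $(1-\eps)$-assignment for $F$ or for $F'$.

So either task needs $\Omega(n^{d+1}\log n)$ bits once $L\ge n^{2k+4}$.
\end{proof}

The first two thresholds are computed in the Appendix.

\begin{lemma}\label{lem:first}
$\rho_0=1/2$ and $\rho_1=\sqrt2/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
The space bound follows from Lemma~\ref{lem:value-upper} at degree $d$ and Lemma~\ref{lem:value-lower} at degree $d-1$. In view of Lemma~\ref{lem:first}, only the asymptotic formula remains.

Fix $\gamma\in(0,1)$. For large $d$, define $\eps_+$ and $\eps_-$ by $(1+\gamma)\lambda(\eps_+)=d$ and $(1-\gamma)\lambda(\eps_-)=d+1$. By Theorem~\ref{thm:main}, a $(1-\eps_+)$-estimate takes $\tO(n^d)$ bits, so Lemma~\ref{lem:value-lower} forces $1-\eps_+\le\rho_d$. A $(1-\eps_-)$-estimate needs $\Omega(n^{d+1})$ bits, so Lemma~\ref{lem:value-upper} forces $1-\eps_-\ge\rho_d$. Finally, $\eps_\pm=(2+o(1))(1\pm\gamma)^2d^{-2}\ln^2d$, and $\gamma$ is arbitrary.
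\end{proof}

\paragraph{Lower bound for Max-SAT without duplicates.}
Lemma~\ref{lem:collision} relies on cancellations between different copies of a clause, so we need another argument here. Each $\xi\in\{\pm1\}^D$ defines a partial order on $\{\pm1\}^D$ with top element $\xi$: we write $g\le_\xi h$ if $h_i=\xi_i$ wherever $g_i\ne h_i$. An antichain in one such order can have density about $D^{-1/2}$. A common antichain in many of them must be far smaller.

\begin{lemma}\label{lem:antichain}
Let $\xi$ be a random vector in $\{\pm1\}^D$ with $\E\,\xi_i\xi_l=0$ for all $i\ne l$. If $A\subseteq\{\pm1\}^D$ is an antichain in $\le_\xi$ for every value of $\xi$, then $|A|/2^D\le2^{1-\sqrt D/2}$.
\end{lemma}
\begin{proof}
Let $\theta=D^{-1/2}$ and $p=\sin\theta$. With rows and columns indexed by $-1,+1$ in that order, put
\[
R=\begin{pmatrix}1&p\\p&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
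\]
The matrix $R+p\xi_iJ$ has ones on its diagonal, $2p$ in position $(-\xi_i,\xi_i)$, and $0$ in the remaining position. So the $(g,h)$ entry of $\bigotimes_i(R+p\xi_iJ)$ vanishes unless $g\le_\xi h$. Since $A$ is an antichain,
\begin{equation}\label{eq:antichain}
\mathbf 1_A^\top\Big(\bigotimes_{i=1}^D(R+p\xi_iJ)\Big)\mathbf 1_A=|A| .
\end{equation}

Let $S$ be the positive definite square root of $R$. Then $SJS=(\det S)J=(\cos\theta)J$, and hence
\[
R+p\xi_iJ=S\big(I+\xi_i(\tan\theta)J\big)S=(\cos\theta)^{-1}\,S\,e^{\theta\xi_iJ}\,S .
\]
Put $\phi=S^{\otimes D}\mathbf 1_A$ and $X=\sum_i\xi_iJ_i$, where $J_i$ acts as $J$ on the $i$-th tensor factor. Equation \eqref{eq:antichain} becomes $\phi^\top e^{\theta X}\phi=(\cos\theta)^D|A|\le|A|$.

The matrix $X$ is skew-symmetric. So $e^{\theta X}$ is orthogonal, and $\|e^{\theta X}\phi-\phi\|_2\le\theta\|X\phi\|_2$. Therefore
\[
|A|\ge\|\phi\|_2^2-\tfrac12\|e^{\theta X}\phi-\phi\|_2^2\ge\|\phi\|_2^2-\tfrac12\theta^2\|X\phi\|_2^2 .
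\]
The hypothesis on $\xi$ gives $\E\|X\phi\|_2^2=\sum_i\|J_i\phi\|_2^2=D\|\phi\|_2^2$. Taking expectations, we get $|A|\ge\|\phi\|_2^2/2$.

Finally, $R^{\otimes D}$ is positive semidefinite, and the all-ones vector is an eigenvector with eigenvalue $(1+p)^D$. Thus
\[
\|\phi\|_2^2=\mathbf 1_A^\top R^{\otimes D}\mathbf 1_A\ge(1+p)^D|A|^2/2^D .
\]
It follows that $|A|/2^D\le2(1+p)^{-D}$. To conclude, use $1+p\ge2^p\ge2^{\theta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple} (2)]
Take $k$ disjoint groups of $\lfloor N/k\rfloor$ variables, none of them $w$. There are $D=\lfloor N/k\rfloor^k$ tuples $e$ with one variable from each group. For $\beta\in\{\pm1\}$, encode the equation $\prod_{i\in e}x_i=\beta$ by $2^{k-1}$ clauses, one to exclude each violating assignment to $e$. Different equations share no clause. An assignment that violates an equation falsifies exactly one of its clauses.

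For $g\in\{\pm1\}^D$, consider the stream that inserts the equation $\prod_{i\in e}x_i=g_e$ for every $e$. Suppose the algorithm uses $s<\sqrt D/2-1$ bits. Then the vectors leading to some state form a set of density greater than $2^{1-\sqrt D/2}$. For a uniform assignment $a$, the signs $\xi_e=\prod_{i\in e}a_i$ satisfy the hypothesis of Lemma~\ref{lem:antichain}. So there are an assignment $a$ and distinct vectors $g\le_\xi h$ that lead to the same state.

Let $E=\{e:g_e\ne h_e\}$. From both streams, delete the equations outside $E$, which they have in common. The remaining formulas $F_g$ and $F_h$ have $m=2^{k-1}|E|>0$ clauses each. The assignment $a$ satisfies $F_h$, and negating the first group of $a$ satisfies $F_g$. However, every assignment falsifies exactly $|E|$ clauses in the two formulas together. So the common output falsifies at least $|E|/2=2^{-k}m$ clauses in one of them. This proves the bound for assignments.

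For estimates, go on to insert $C\vee w$ and $C\vee\overline w$ into both streams, for every $C\in F_h$. All of these clauses are new. The extension of $F_h$ has optimum $3m$, while the extension of $F_g$ has optimum $3m-|E|=3m(1-\frac23\cdot2^{-k})$.
\end{proof}

\paragraph{Lower bound for Min-SAT.}
In Min-SAT, unit clauses can force an assignment without adding to its value.

\begin{proof}[Proof of Theorem~\ref{thm:min} (lower bound)]
Note that $d\ge1$. Apply Lemma~\ref{lem:separate} on $\{0,\dots,k\}$ with $g(j)=[j\ge1]$, with $\mathcal H=\{\alpha g\}$, and with $V$ the polynomials of degree at most $d-1$. We obtain $(d-1)$-matched profiles such that $\alpha\sum_{j\ge1}\mu'(j)<\sum_{j\ge1}\mu(j)$.

Suppose the algorithm uses at most $c_0n^d\log n$ bits. For small $\eta$, Lemma~\ref{lem:confuse} gives two streams with the same final state and an assignment $a$ such that $\val_F(a)>\alpha\val_{F'}(a)$. Let $m_0$ be the larger of the two numbers of clauses. For each of $x_1,\dots,x_N$, append to both streams $m_0+1$ copies of the unit clause on that variable that $a$ falsifies. The optima are now $\val_F(a)$ and $\val_{F'}(a)$, so no number is an $\alpha$-estimate for both. The streams have length $O(n^{2k+4})$.
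\end{proof}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $p_i(j)$ be $t_i(j-1)$, scaled so that $p_0,\dots,p_{k-1}$ are orthonormal for the counting measure on $\{1,\dots,k\}$. The polynomial $\binom xi\binom{x-k}{i}$ vanishes at $x=0,\dots,i-1$. So only one term of its $i$-th difference at $-1$ survives, and $|t_i(-1)|=(k+1)\cdots(k+i)$. By \eqref{eq:szego},
\[
p_i(0)^2=\frac{2i+1}{k}\prod_{l=1}^i\frac{k+l}{k-l}=H_i-H_{i-1},
\qquad\text{where } H_i=\prod_{l=0}^{i}\frac{k+l+1}{k-l}\ \text{ and }\ H_{-1}=1 .
\]
For $r<k$, define $\phi_r(j)=\sum_{i\le r}p_i(0)p_i(j)$. Orthonormality and telescoping give
\begin{equation}\label{eq:kernel}
\phi_r(0)=\sum_{j=1}^k\phi_r(j)^2=H_r-1,
\qquad
P(0)=\sum_{j=1}^k\phi_r(j)P(j)\quad\text{if }\deg P\le r .
\end{equation}
Also $\frac{2l+1}{k+1/2}\le\ln\frac{k+l+1}{k-l}\le\frac{2l+1}{k-l}$. Summing over $l$ yields
\begin{equation}\label{eq:H}
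\frac{(r+1)^2}{k+1/2}\le\ln H_r\le\frac{(r+1)^2}{k-r}.
\end{equation}

\emph{Part 1.} If $d\ge k$, take $Q(j)=\prod_{i=1}^k(1-j/i)$. Otherwise put $h=\sqrt{H_d-1}$ and $Q=(\phi_d+h)/(h^2+h)$. By \eqref{eq:kernel}, we have $Q(0)=1$, and $|\phi_d(j)|\le h$ for $j=1,\dots,k$. So at these points $0\le Q(j)\le2/(h+1)\le2/\sqrt{H_d}$. Now apply \eqref{eq:H}. If the resulting bound exceeds $1$, use the constant polynomial $1$ instead.

\emph{Part 2.} Let $b=\lceil\sqrt k\rceil$, and let $\mathsf T_b$ be the ordinary Chebyshev polynomial of degree $b$. It satisfies $\mathsf T_b(1)=1$ and $\mathsf T_b'(1)=b^2$, and $|\mathsf T_b|\le1$ on $[-1,1]$. Hence
\[
g(j)=\frac{k\big(1-\mathsf T_b(1-2j/k)\big)}{2b^2j}
\]
is a polynomial of degree $b-1\le\lfloor\sqrt k\rfloor$, with $g(0)=1$ and $0\le g(j)\le1/j$ for $j=1,\dots,k$.

Set $\psi(0)=1$ and $\psi(j)=-\phi_{d'}(j)g(j)$ for $j\ge1$. If $\deg P\le d$, then \eqref{eq:kernel} applied to $gP$ gives $\sum_j\psi(j)P(j)=0$. By Cauchy--Schwarz, $\sum_{j\ge1}|\psi(j)|\le\sqrt{H_{d'}\cdot\pi^2/6}$, and \eqref{eq:H} completes the proof.
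\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
The set $\mathcal C=\{(f,h):f\le P\le h\text{ for some }P\in V\}$ is a polyhedral cone, and so it is closed. It is disjoint from the compact convex set $\{g\}\times\mathcal H$. Thus some linear functional $(f,h)\mapsto\langle\mu',h\rangle-\langle\mu,f\rangle$ is nonnegative on $\mathcal C$ and negative on $\{g\}\times\mathcal H$. The cone contains $(-y,0)$ and $(0,y)$ for all $y\ge0$, which gives $\mu,\mu'\ge0$. It contains $\pm(P,P)$ for all $P\in V$, which gives $\mu-\mu'\perp V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
For $d=0$, the constraints with $k=1$ give $\rho\le\min\{\E q,1-\E q\}\le1/2$. The choice $q=1/2$ and $P_k=1/2$ attains this value.

Now let $d=1$, and let $\rho\ge1/2$ be feasible. The constraints with $k=1$ give $\E q\le1-\rho\le1/2$. Since $P_2$ is linear,
\[
\rho\le P_2(1)=\frac{P_2(0)+P_2(2)}2\le\frac12+\E[q(1-q)]\le\frac12+\rho(1-\rho).
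\]
The last step uses that $q(1-q)$ is concave, and increasing on $[0,1/2]$. Hence $\rho^2\le1/2$. This is the same obstruction that produces the constant $\sqrt2/2$ in~\cite{CGV}.

Conversely, let $\rho=\sqrt2/2$ and $q=1-\rho$. Take
\[
P_1(j)=\rho j,\qquad P_2(j)=\tfrac12+\big(\rho-\tfrac12\big)j,\qquad P_3(j)=0.64+0.07j,\qquad P_k=\rho\quad(k\ge4).
\]
The left inequalities in \eqref{eq:feasible} clearly hold. We check the right inequalities. For $k=1$ they read $0\le q$ and $\rho\le1-q$. For $k=2$ they hold with equality at $j=0$ and $j=2$, and $P_2(1)=\rho\le1-q\rho$. For $k=3$ the right side exceeds $0.646$ at $j=0$ and exceeds $0.853$ at $j\ge1$. For $k\ge4$ we have $(1-q)^k\le1/4\le q$, and $q^j(1-q)^{k-j}\le q$ for $j\ge1$.
\end{proof}

\end{document}
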